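\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\Var}{\operatorname{Var}}

\title{Efficient regression estimators for the tail index\\ without a parametric model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AL-Najafi and Viharos proved that a weighted least squares estimator of the tail index is asymptotically normal when the logarithm of the slowly varying function is a cosine polynomial of bounded degree. We remove this assumption. If the regression reaches into the tail and its order $p$ satisfies $p\to\infty$ and $p/n\to0$, then the estimator is consistent and asymptotically normal for every regularly varying tail that meets their regularity conditions. We find the essentially unique weight function with the smallest limit variance, which is half that of ordinary least squares. With these weights the estimator is asymptotically minimax among all estimators, including the constant, in cosine models of growing order and in classes of analytic or infinitely smooth slowly varying functions.

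\medskip\noindent
{\it Keywords:} tail index, weighted least squares, optimal weights, minimax risk, entire functions of exponential type.
\end{abstract}

\section{Introduction and main results}

Consider $n$ independent observations from a distribution function $F$. Write $X_{1,n}\le\dots\le X_{n,n}$ for the ordered sample and $Q(s)=\inf\{x:F(x)\ge s\}$ for the quantile function. We say that $F\in\mathcal R_\alpha$, and call $\alpha>0$ the tail index, when
\[
Q(1-s)=s^{-\alpha}L(s),\qquad 0<s<1,
\]
with $L$ slowly varying at zero.

Most estimators of $\alpha$ use only $o(n)$ of the largest observations. Examples are the estimator of Hill (1975), the kernel estimators of Cs\"org\H o, Deheuvels and Mason (1985), and the least squares estimators studied by Cs\"org\H o and Viharos (1997) and Viharos (1999). When the relative deviation from a Pareto tail is $O(s^\beta)$, the optimal rate is $n^{-\beta/(2\beta+1)}$ (Hall and Welsh, 1984). Drees (2001) obtained sharp risk bounds for classes of this kind.

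Holan and McElroy (2010) instead used a positive fraction of the sample, and fitted the slowly varying part of the density-quantile function by a cosine series. AL-Najafi and Viharos (2020) applied this approach to $Q$ as follows. Let $\T_p$ be the linear span of $\cos(2\pi ms)$, $0\le m\le p$. Fix $b\in(0,1)$, and put $N=\lfloor nb\rfloor$, $s_j=j/n$ and $y_j=\log X_{n-j,n}$. Given weights $w_j=w_{j,n}\ge0$, the estimator $\widehat\alpha_n$ is the value of $x$ obtained by minimizing
\[
\sum_{j=1}^N w_j\big(y_j+x\log s_j-P(s_j)\big)^2,\qquad x\in\mathbb R,\quad P\in\T_p .
\]
(It may be defined arbitrarily if $X_{n-N,n}\le0$.) If the weighted design has full rank, then $\widehat\alpha_n=\sum_{j\le N}c_jy_j$ with nonrandom coefficients satisfying
\begin{equation}\label{normal}
-\sum_{j=1}^Nc_j\log s_j=1,\qquad \sum_{j=1}^Nc_jP(s_j)=0\quad(P\in\T_p).
\end{equation}

AL-Najafi and Viharos take $w_j=R(s_j)$ on a fixed window $[a,b]$ with $a>0$, and $w_j=0$ elsewhere. Their theorem states that $\sqrt n(\widehat\alpha_n-\alpha)$ is asymptotically normal if $p$ is fixed and $\log L$ is a cosine polynomial of degree less than $p$. The closest later work is the journal version by AL-Najafi, Stach\'o and Viharos (2021), which adds consistency results. To our knowledge it allows the order to grow, but keeps the fixed window and imposes conditions on the expansion of $\log L$. With a fixed window some such assumption is unavoidable, because changing $Q(1-s)$ for $s<a/2$ can change $\alpha$ without affecting the asymptotic behaviour of $\widehat\alpha_n$.

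We let the window extend towards zero and assume no expansion of $L$. The conditions on the distribution are the following.

\medskip\noindent
$(Q_1)$ $F$ is continuous, and on the interval $\{x:0<F(x)<1\}$ it is twice differentiable with $f=F'>0$.\\
$(Q_2)$ $F(1-F)|f'|/f^2$ is bounded on this interval.\\
$(Q_3)$ $Q(1-b)>0$.

\medskip\noindent
The first two are those of AL-Najafi and Viharos, and the third is needed to take logarithms.

The elements of $\T_p$ are symmetric about $1/2$, so from now on we take $b<1/2$. We let $p=p_n$ depend on $n$ and set
\[
\lambda=\frac{2\pi p}{\sin\pi b},\qquad k=\frac n\lambda,\qquad t_j=\lambda s_j=\frac jk .
\]
For the weights we require constants $C,t_0>0$, $\kappa\in[0,2]$ and a function $W$ with the following properties.

\medskip\noindent
$(W_1)$ $w_j\le C(1+t_j)^2$ for all $j\le N$, and $w_j\ge1/C$ if in addition $t_j\ge t_0$.\\
$(W_2)$ $w_{\lceil kt\rceil}\to W(t)$ for almost all $t>0$, and $t^\kappa/C\le W(t)\le Ct^\kappa$ for $t>t_0$.

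\medskip\noindent
A common factor in the weights does not affect $\widehat\alpha_n$. Hence $R(s)=s^\kappa$ on a window $[a_n,b]$ is covered whenever $\lambda a_n\to a_*\in[0,\infty)$, with $W(t)=t^\kappa\mathbf 1\{t>a_*\}$.

The limit variance is determined by an extremal problem. Let $\mathcal A$ be the set of functions $r$ on $(0,\infty)$ such that $\int_0^\infty Wr^2<\infty$ and $r(t)+\log t$ extends to an even real entire function of exponential type at most $1$. We shall see that $\int_0^\infty Wr^2$ has a unique minimizer $r_W$ in $\mathcal A$. Define
\[
G=\frac{Wr_W}{\int_0^\infty Wr_W^2},\qquad K(t)=\frac1t\int_0^tG(u)\,du,\qquad v(W)=\int_0^\infty K^2(t)\,dt .
\]
Finally, put
\[
B_n=\sum_{j=1}^Nc_j\log L(s_j),\qquad \delta_m(L)=\inf_{P\in\T_m}\sup_{0<s\le b}|\log L(s)-P(s)| .
\]
Unspecified limits are taken as $n\to\infty$.

\begin{thm}\label{main}
Let $F\in\mathcal R_\alpha$ satisfy $(Q_1)$--$(Q_3)$, let $p\to\infty$ and $p/n\to0$, and assume $(W_1)$ and $(W_2)$. Then the weighted design has full rank for all large $n$, $v(W)<\infty$, and
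\begin{equation}\label{clt}
\sqrt k\,(\widehat\alpha_n-\alpha-B_n)\overset{D}{\longrightarrow}N\big(0,\alpha^2v(W)\big).
\end{equation}
The bias has the following properties.
\begin{itemize}
\item[(i)] $B_n\to0$, so that $\widehat\alpha_n$ is consistent.
\item[(ii)] $|B_n|\le Cp^{3/2}\delta_p(L)$, with $C$ independent of $F$.
\item[(iii)] Let $\beta>0$, and let $m>\beta+3/2$ be an integer. If $(\log L)^{(l)}(s)=O(s^{\beta-l})$ on $(0,b_1]$ for $1\le l\le m$ and some $b_1>b$, then $B_n=O(p^{-\beta})$.
\end{itemize}
\end{thm}

The limit law depends on $F$ only through $\alpha$. If $\log L$ is a cosine polynomial, then $B_n=0$ for large $n$, and no bound on the degree has to be known. Part (iii) covers $L(s)=D_1(1+D_2s^\beta)$ and the Burr and Fr\'echet laws. With $p\asymp n^{1/(2\beta+1)}$ it gives the rate $n^{-\beta/(2\beta+1)}$. If $\delta_m(L)$ decreases geometrically, as it does for the Cauchy law, then (ii) gives the rate $\sqrt{(\log n)/n}$ with negligible bias. The proof also yields the original theorem for fixed $p$ and $a$; see Remark~\ref{old}.

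The next result identifies the best weights. Put
\begin{equation}\label{wstar}
W^*(t)=\left(\int_0^\infty\frac{y\,dy}{(t^2+y^2)\cosh y}\right)^{-1},\qquad t>0 .
\end{equation}
This function is continuous and increasing, and $W^*(t)/t^2$ has a positive finite limit at infinity. Thus $w_j=W^*(t_j)$ satisfies $(W_1)$ and $(W_2)$. We write $\widehat\alpha_n^*$ for the corresponding estimator.

\begin{thm}\label{weights}
Under $(W_1)$ and $(W_2)$ we have $v(W)\ge2/\pi$. Equality holds if and only if $W$ is almost everywhere a constant multiple of $W^*$. Moreover, $v(W)=4/\pi$ for $W(t)=1$, and $v(W)=8(2\mathcal G-1)/(3\pi)$ for $W(t)=t$, where $\mathcal G$ is Catalan's constant.
\end{thm}

On suitable classes no estimator of any form has a smaller maximal risk than $\widehat\alpha_n^*$, to first order. Set $\varphi(x)=\log Q(1-e^{-x})$ and fix $0<\alpha_0<D$. Let $\mathcal D$ consist of those $F\in\bigcup_{\alpha\ge\alpha_0}\mathcal R_\alpha$ for which $Q(0+)>0$ and
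\begin{equation}\label{D}
0<\varphi'(x)\le D,\qquad|\varphi'(x)-\varphi'(y)|\le D|x-y|,\qquad x,y>0 .
\end{equation}
By Lemma~\ref{reg} below, this is a uniform version of what $(Q_1)$--$(Q_3)$ imply in the upper tail.

\begin{thm}\label{minimax}
Consider either of the following settings.
\begin{itemize}
\item[(a)] $p\to\infty$, $p/n\to0$, $\varepsilon_n\downarrow0$, $\varepsilon_n^2n/p\to\infty$, and
\[
\mathcal F_n=\Big\{F\in\mathcal D:\ \delta_p(L)=0,\ \sup_{0<s\le b}|sL'(s)/L(s)|\le\varepsilon_n\Big\}.
\]
\item[(b)] $A,\tau,\gamma>0$ are fixed, $p=\big\lceil\big((\log n+\sqrt{\log n})/(2\tau)\big)^{1/\gamma}\big\rceil$, and
\[
\mathcal F_n=\big\{F\in\mathcal D:\ \delta_m(L)\le A\exp(-\tau m^\gamma)\text{ for all }m\ge0\big\}.
\]
\end{itemize}
Then, with the infimum taken over all estimators based on the whole sample,
\[
\sup_{F\in\mathcal F_n}E_F\Big(\frac{\widehat\alpha_n^*}\alpha-1\Big)^2\sim
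\inf_{\widetilde\alpha_n}\sup_{F\in\mathcal F_n}E_F\Big(\frac{\widetilde\alpha_n}\alpha-1\Big)^2\sim\frac{4p}{n\sin\pi b}.
\]
\end{thm}

In the analytic case $\gamma=1$, the minimax risk is thus asymptotic to $2\log n/(\tau n\sin\pi b)$. The order in (b) depends on $\tau$ and $\gamma$; we do not treat its choice from the data.

Several ideas used here come from neighbouring problems. Cosine regression of growing order was developed for the memory parameter of a time series by Moulines and Soulier (1999) and Hurvich and Brodsky (2001). Its minimax theory, including the rate $\sqrt{(\log n)/n}$, is due to Iouditsky, Moulines and Soulier (2001). The kernel $\sin t/t$, to which $W^*$ leads, is familiar from the estimation of analytic densities (Golubev and Levit, 1996). Dette, Pepelyshev and Zhigljavsky (2016) used signed weights to make least squares efficient under correlated errors. The residual $r_{W^*}$ is the error of the best $L^1$ approximation to the logarithm by functions of exponential type, found by Carneiro and Vaaler (2010). Boucheron and Thomas (2015) applied the Poincar\'e inequality for the exponential law to Hill's estimator.

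\section{Numerical comparison}

By Theorem~\ref{weights}, the constants $v(W)$ for $W=1$, $W(t)=t$ and $W=W^*$ are $1.273$, $0.706$ and $0.637$. So ordinary least squares has asymptotic efficiency $1/2$, and linear weights have efficiency about $0.90$.

This agrees with the advantage of linear weights seen in the simulations of AL-Najafi and Viharos (2020). Table~\ref{tab} compares their mean squared errors with the asymptotic variance $\sigma_p^2=2\pi p\,v(W)/(n\sin\pi b)$. Although the orders are small, each simulated value lies between $\sigma_p^2$ and $\sigma_{p+1}^2$. We have run no new simulations, and the table is only an illustration.

\begin{table}[ht]
\centering
\caption{Values multiplied by $10^3$ for the Pareto law with $\alpha=1$, $n=5000$ and $b=0.4$. The simulated values use $a=0.001$ and are taken from Table~1 of AL-Najafi and Viharos (2020).}\label{tab}
\medskip
\begin{tabular}{c|ccc|ccc}
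\hline
&\multicolumn{3}{c|}{linear weights}&\multicolumn{3}{c}{constant weights}\\
$p$&$\sigma_p^2$&simulated&$\sigma_{p+1}^2$&$\sigma_p^2$&simulated&$\sigma_{p+1}^2$\\\hline
1&0.93&1.76&1.87&1.68&2.43&3.36\\
2&1.87&2.39&2.80&3.36&3.70&5.05\\
3&2.80&3.67&3.73&5.05&5.20&6.73\\\hline
\end{tabular}
\end{table}

\section{Proof of Theorem \ref{main}}

We first reduce asymptotic normality to the $L^2$ convergence of a kernel built from the $c_j$. We then prove this convergence, and finally bound the bias. The probabilistic tool is the following inequality.

\begin{thm}[Bobkov and Ledoux (1997), Lemma 2.1, tensorized]\label{poincare}
If $Z=(Z_1,\dots,Z_n)$ has independent standard exponential coordinates and $\Psi$ is a $C^1$ function with bounded gradient, then
$\Var\Psi(Z)\le4\sum_iE(\partial_i\Psi(Z))^2$.
\end{thm}

We also use Hardy's inequality $\sum_i(i^{-1}\sum_{j\le i}a_j)^2\le4\sum_ja_j^2$ and its integral form.

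Write $\ell(s)=-\log s$, $\ell_j=\ell(s_j)$, $g=\log L$ and $\Delta u_j=u_{j+1}-u_j$. For a vector $(u_j)_{j\le N}$, let $\bar u$ be the step function equal to $u_j$ on $(t_{j-1},t_j]$ and to $0$ beyond $t_N$. For a function $u$ of $s$, the same notation refers to the vector $(u(s_j))_{j\le N}$. The norm of $L^2(0,\infty)$ is $\|\cdot\|$, and $L^2_\pm$ denotes the space with norm $\|u\|_\pm=\|(1+t)^{\pm1}u\|$. The constant $C$ may change from line to line, and $n$ is always large. Note that $\lambda\to\infty$ and $k\to\infty$.

\subsection{Linear combinations of order statistics}

\begin{lem}\label{reg}
Let $F\in\mathcal R_\alpha$ satisfy $(Q_1)$--$(Q_3)$. For some $b_1>b$, the derivatives $\varphi'>0$ and $\varphi''$ are bounded on $[\ell(b_1),\infty)$. Moreover, $\varphi'(x)\to\alpha$ as $x\to\infty$.
\end{lem}

\begin{proof}
Choose $b_1>b$ with $Q(1-b_1)>0$, and let $U=e^\varphi$. Then $U'=e^{-x}/f(U)>0$ and $U''/U'=-1-e^{-x}f'(U)/f^2(U)$. By $(Q_2)$, $|U''/U'|\le M$ on $[\ell(b_1),\infty)$ for some $M$. Hence, for $y>0$,
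\[
\varphi'(x)\,ye^{-My}\le U(x+y)/U(x)-1\le\varphi'(x)\,ye^{My}.
\]
The middle term tends to $e^{\alpha y}-1$ as $x\to\infty$. Letting then $y\to0$ gives $\varphi'(x)\to\alpha$. So $\varphi'$ is bounded, and so is $\varphi''=\varphi'U''/U'-(\varphi')^2$.
\end{proof}

By R\'enyi's representation we may assume that
\[
y_j=\varphi(S_j),\qquad S_j=\sum_{i=j+1}^nZ_i/i .
\]
Replace $\varphi$ to the left of $\ell(b_1)$ by its tangent line at that point. With probability tending to one this changes none of $y_1,\dots,y_N$. We may therefore assume (\ref{D}) for some $D$, and we take $b_1<1/2$. Observe that
\begin{equation}\label{gprime}
sg'(s)=\alpha-\varphi'(\ell(s)).
\end{equation}

In the next two lemmas $c_1,\dots,c_N$ are arbitrary real numbers, and $c_j=0$ for $j>N$. Put
\[
T(c)=\sum_jc_j\varphi(S_j),\qquad H_j=\sum_{i\le j}c_i,\qquad d_i=\frac1i\sum_{j<i}c_j\varphi'(\ell_j),
\]
and $e_j=E\varphi(S_j)-\varphi(\ell_j)$. Let $K_n$ be the step function of the vector $(H_j/t_j)_{j\le N}$.

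\begin{lem}\label{lstat}
Under (\ref{D}), with $C$ depending only on $D$,
\begin{gather}
\Var T(c)\le C\sum_{j<n}\frac{H_j^2}{j^2},\qquad
\Var\Big(T(c)-\sum_{i=1}^nd_iZ_i\Big)\le C\sum_j\frac{c_j^2}j,\label{var}\\
|e_j|\le C/j,\qquad|\Delta^2e_j|\le C/j^2.\label{e}
\end{gather}
\end{lem}

\begin{proof}
We have $\partial_iT(c)=i^{-1}\sum_{j<i}c_j\varphi'(S_j)$. For $i\ge2$, summation by parts gives
\[
i\,\partial_iT(c)=H_{i-1}\varphi'(S_{i-1})+\sum_{j<i-1}H_j\big(\varphi'(S_j)-\varphi'(S_{j+1})\big).
\]
Since $S_j-S_{j+1}=Z_{j+1}/(j+1)$, the $L^2(P)$ norm of the right side is at most $D|H_{i-1}|+\sqrt2D\sum_{j<i}|H_j|/j$. Theorem~\ref{poincare} and Hardy's inequality give the first bound in (\ref{var}).

Next, $|ES_j-\ell_j|\le1/j$ and $E(S_j-\ell_j)^2\le2/j$. So the $L^2(P)$ norm of $\partial_iT(c)-d_i$ is at most $\sqrt2Di^{-1}\sum_{j<i}|c_j|j^{-1/2}$, and the second bound follows in the same way.

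The same two moment estimates and Taylor's formula give $|e_j|\le2D/j$. Taylor's formula also gives
\[
\Delta e_j=\frac{\varphi'(\ell_j)}j-\frac{E\varphi'(S_{j+1})}{j+1}+O(j^{-2}).
\]
Both numerators are bounded and change by $O(1/j)$ when $j$ increases by one. Hence $\Delta^2e_j=O(j^{-2})$.
\end{proof}

\begin{rem}\label{old}
Lemmas~\ref{reg} and \ref{lstat} hold for every $b<1$. In the setting of AL-Najafi and Viharos (2020), $nc_j=G_R(s_j)+o(1)$ uniformly for $s_j\in[a,b]$, with a Riemann integrable function $G_R$, and $c_j=0$ otherwise. Without any expansion of $L$, (\ref{var}) and (\ref{e}) then give
\[
\widehat\alpha_n-\alpha-B_n=\sum_id_i(Z_i-1)+O_P(1/n).
\]
Here $\max_i|d_i|=O(1/n)$, and $n\sum_id_i^2$ tends to
\[
\int_a^b\!\!\int_a^bG_R(s)G_R(t)\frac{\varphi'(\ell(s))}s\frac{\varphi'(\ell(t))}t(s\wedge t-st)\,ds\,dt,
\]
which is their limit variance. Their theorem is the case $B_n=0$.
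\end{rem}

\begin{lem}\label{normality}
Suppose that $H_N=0$ and that $K_n$ converges in $L^2(0,\infty)$ to some $K$. Let $F$ be allowed to depend on $n$, with (\ref{D}) holding for a fixed $D$, with $\alpha$ bounded away from zero, and with
\begin{equation}\label{flat}
\sup_{0<s\le M/\lambda}|sg'(s)|\to0\quad\text{for every }M>0 .
\end{equation}
Then $\sqrt k\,(T(c)-ET(c))/\alpha$ converges in distribution to $N(0,\|K\|^2)$, and its variance converges to $\|K\|^2$.
\end{lem}

\begin{proof}
Given $\epsilon>0$, take a smooth $K^\circ$ with compact support in $(0,\infty)$ and $\|K-K^\circ\|<\epsilon$. Define $c^\circ$ by $H_j^\circ=t_jK^\circ(t_j)$. Since $k\sum_j(H_j-H^\circ_j)^2/j^2\to\|K-K^\circ\|^2$, the first bound in (\ref{var}) yields
\[
\limsup k\Var\big(T(c)-T(c^\circ)\big)\le C\epsilon^2 .
\]
It is therefore enough to prove the assertion for $c^\circ$ and $K^\circ$.

For some $M$ we have $|c_j^\circ|\le M/k$, and $c_j^\circ=0$ unless $k/M\le j\le Mk$. Thus $\sum_j(c_j^\circ)^2/j=O(k^{-2})$. By (\ref{gprime}) and (\ref{flat}), $d_i^\circ-\alpha H_{i-1}^\circ/i$ is $o(1/i)$ uniformly in $i$, and it vanishes for $i\le k/M$. The second bound in (\ref{var}) now gives
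\[
\frac{\sqrt k}\alpha\big(T(c^\circ)-ET(c^\circ)\big)=\frac1{\sqrt k}\sum_i\frac{i-1}iK^\circ(t_{i-1})(Z_i-1)+o_{L^2(P)}(1).
\]
The coefficients of the $Z_i-1$ tend to zero uniformly, and the sum of their squares tends to $\|K^\circ\|^2$. Lindeberg's theorem completes the proof.
\end{proof}

\subsection{The regression coefficients}

Put $\widehat h(\xi)=\int_{\mathbb R}h(t)e^{-\mathrm i\xi t}dt$. Let $\mathcal S_0$ be the set of real even Schwartz functions $h$ such that $\widehat h$ has compact support in $(-1,1)$. For $h\in\mathcal S_0$ with $h(0)=1$, define
\begin{equation}\label{rho}
\rho(t)=\int_{|t|}^\infty\frac{h(u)}u\,du .
\end{equation}
This function decreases rapidly, and $\rho(t)+\log t$ equals $\int_0^t(1-h(u))u^{-1}du$ up to a constant. Hence $\rho\in\mathcal A$.

Below, $O(p^{-\infty})$ stands for a function which, together with its first two derivatives, is uniformly $O(p^{-M})$ for every $M$.

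\begin{lem}\label{trial}
Let $h\in\mathcal S_0$. There are $b_2\in(b,1/2)$, a smooth function $\psi$ on $[0,b_2]$ with $\psi(0)=0$, $\psi'(0)=1$ and $\psi'>0$, and functions $h_n\in\T_p$ such that
\[
h_n(s)=h(\lambda\psi(s))+O(p^{-\infty}),\qquad0<s\le b_2 .
\]
If $h(0)=1$, there are also $\rho_n\in\ell+\T_p$ such that
\[
\rho_n(s)=\rho(\lambda\psi(s))+O(p^{-\infty}),\qquad0<s\le b_2 .
\]
Moreover, $\bar h_n\to h$ and $\bar\rho_n\to\rho$, pointwise and in $L^2_+$.
\end{lem}

\begin{proof}
Let $\widehat h$ be supported in $[-\sigma,\sigma]$, where $0<\sigma<1$. Choose $q$ and $b_2<1/2$ with $\sin\pi b<\sin\pi b_2<q<\min(1,\sigma^{-1}\sin\pi b)$, and put
\[
\psi(s)=\frac q\pi\arcsin\frac{\sin\pi s}q,\qquad u^\sharp(x)=\sum_{l\in\mathbb Z}u\big(\lambda(x+lq)\big).
\]
For integrable $u$, the $m$th Fourier coefficient of the $q$-periodic function $u^\sharp$ is $(q\lambda)^{-1}\widehat u(2\pi m/(q\lambda))$. We have $2\pi|m|/(q\lambda)>\sigma$ for $|m|>p$. Further, $\cos(2\pi m\psi(s)/q)$ is a polynomial of degree $|m|$ in $\sin^2\pi s$, so it belongs to $\T_{|m|}$. It follows that $h_n=h^\sharp\circ\psi$ belongs to $\T_p$.

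If $h(0)=1$, then $\widehat\rho(\xi)=\xi^{-1}\int_0^\xi\widehat h$, which equals $\pi/|\xi|$ for $|\xi|\ge\sigma$. For $|m|>p$ the $m$th coefficient of $\rho^\sharp$ is therefore $1/(2|m|)$, the same as that of $-\log|\sin(\pi x/q)|$. Hence $\rho^\sharp(\psi(s))+\log\sin\pi s$ belongs to $\T_p$. Extend $\log(s^{-1}\sin\pi s)$ from $[0,b_2]$ to a smooth even function of period $1$. The part $z_p$ of its Fourier series with frequencies above $p$ is $O(p^{-\infty})$, and $\rho_n=\rho^\sharp\circ\psi+z_p$ belongs to $\ell+\T_p$.

Since $0\le\psi<q/2$, the terms with $l\ne0$ contribute $O(p^{-\infty})$ in both cases. Finally, $\psi(s)\ge s/C$ and $\lambda\psi(s_{\lceil kt\rceil})\to t$. The last assertion follows by dominated convergence, with the majorant $C(1+\log^+(1/t))(1+t)^{-2}$.
\end{proof}

The next lemma controls a polynomial by its values at the design points, in the whole range $p=o(n)$. We use the following consequence of the Remez inequality (Borwein and Erd\'elyi, 1995, Theorem 5.1.1). If a real polynomial of degree at most $m$ has modulus at most $1$ on $[-1,1]$ outside a set of measure $\epsilon\le1$, then its modulus is at most $\exp(Cm\sqrt\epsilon)$ on $[-1,1]$.

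\begin{lem}\label{compact}
Let $P_n\in\T_p$ satisfy $k^{-1}\sum_{j\le N,\ t_j\ge t_0}P_n(s_j)^2\le C$. Then the functions $P_n(z/\lambda)$ are locally uniformly bounded in $\mathbb C$, and each of their subsequential limits is an even real entire function of exponential type at most $1$.
\end{lem}

\begin{proof}
The map $x(s)=\sin\pi s/\sin\pi b$ is a diffeomorphism of $[-b,b]$ onto $[-1,1]$. Write $P_n(s)=\Pi_n(x(s))$, where $\Pi_n$ is an even polynomial of degree at most $2p$. The set $\{s\in[0,b]:|P_n(s)|>1\}$ has $O(p)$ components and, by assumption, contains $O(k)$ of the points $s_j$. Its measure is therefore $O((p+k)/n)=o(1)$. By the Remez inequality, $\max_{[-1,1]}|\Pi_n|\le e^{o(p)}$.

We can thus choose nonnegative integers $m_n=o(p)$ so that
\[
\widetilde\Pi_n(x)=(1-x^2)^{m_n}\Pi_n(x)
\]
has modulus at most $1$ for $1/2\le|x|\le1$. Let $M_n=\max_{[-1,1]}|\widetilde\Pi_n|$ and $\nu_n=2p+2m_n\sim2p$. Since $\widetilde\Pi_n(\sin\theta)$ is a trigonometric polynomial of degree at most $\nu_n$,
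\begin{equation}\label{growth}
|\widetilde\Pi_n(x(s))|\le M_n\exp\big(\nu_n|\operatorname{Im}\arcsin x(s)|\big)
\end{equation}
in a fixed complex neighbourhood of $I=\{s\in[0,b]:x(s)\le1/2\}$. The function $\arcsin x(s)$ is analytic there and real on $I$.

Suppose that $M_n\to\infty$ along a subsequence. Then the maximum is attained at $x(s_n^*)$ for some $s_n^*\in I$. By (\ref{growth}), the functions $\widetilde\Pi_n(x(s_n^*+z/\lambda))/M_n$ are locally uniformly bounded. A further subsequence converges locally uniformly to an entire function $u$ with $|u(0)|=1$. The points $t_j-\lambda s_n^*$ that lie in $[t_0,t_0+1]$ form a grid of mesh $1/k$, and they satisfy $t_j\ge t_0$ and $j\le N$. The assumption gives $\int_{t_0}^{t_0+1}u^2\le\lim C/M_n^2=0$. So $u\equiv0$, a contradiction.

Thus $M_n=O(1)$. Locally uniformly in $z$, we have $\nu_n\arcsin x(z/\lambda)\to z$ and $(1-x(z/\lambda)^2)^{m_n}\to1$. Hence (\ref{growth}) gives $|P_n(z/\lambda)|\le C\exp(|\operatorname{Im}z|+o(1))$ locally uniformly, which proves the lemma.
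\end{proof}

We also need a smoothing operator. Fix $\Phi\in\mathcal S_0$ such that $\widehat\Phi=1$ near $0$ and $\widehat\Phi(\xi)=0$ for $|\xi|\ge\sin\pi b$. For a sequence $(u_j)_{j\in\mathbb Z}$, put
\[
(\Lambda u)_j=\frac1k\sum_{i\in\mathbb Z}\Phi(i/k)\,u_{j+i}.
\]
By Poisson summation, $k^{-1}\sum_i\Phi(i/k)\cos(i\theta)=\widehat\Phi(k\theta)$ for $|\theta|\le\pi$. This multiplier equals $1$ near $\theta=0$, so $\Lambda$ leaves polynomial sequences unchanged. It vanishes at $\theta=2\pi m/n$ for $p<m\le n/2$. So if $u$ is even and $n$-periodic, then $(\Lambda u)_j=P(s_j)$ for some $P\in\T_p$. From now on the $c_j$ are the regression coefficients. For every such $u$, (\ref{normal}) gives
\begin{equation}\label{kill}
\sum_{j=1}^Nc_j(\Lambda u)_j=0 .
\end{equation}

\begin{lem}\label{kernel}
There is exactly one $r\in\mathcal A$ such that
\begin{equation}\label{orth}
\int_0^\infty Wrh=0\qquad\text{for all }h\in\mathcal S_0,
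\end{equation}
and it is the unique minimizer $r_W$. Every $\rho$ of the form (\ref{rho}) satisfies $\int_0^\infty G\rho=1$. The weighted design has full rank for large $n$, and
\[
G_n:=k\bar c\to G\ \text{ in }L^2_-,\qquad K_n\to K\ \text{ in }L^2(0,\infty).
\]
\end{lem}

\begin{proof}
Fix $h_0\in\mathcal S_0$ with $h_0(0)=1$, and let $\rho$ and $\rho_n$ correspond to it.

{\it Uniqueness.} Let $r\in\mathcal A$ satisfy (\ref{orth}), let $\widetilde r\in\mathcal A$, and put $u=\widetilde r-r$. This is an even entire function of type at most $1$ that lies in $L^2((1+t)^\kappa dt)$. By the Paley--Wiener theorem, $u((1-\epsilon)t)h_0(\epsilon t)$ belongs to $\mathcal S_0$ for $0<\epsilon<1$. These functions tend to $u$ in $L^2((1+t)^\kappa dt)$ as $\epsilon\to0$, and $W\le C(1+t)^\kappa$ almost everywhere. Hence
\begin{equation}\label{pyth}
\int Wr(\widetilde r-r)=0,\qquad\int W\widetilde r^2=\int Wr^2+\int Wu^2 .
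\end{equation}
The last integral is positive unless $u\equiv0$. So $r$ is the unique minimizer.

{\it Convergence of the residuals.} For large $n$, more than $p$ weights are positive. Let $r_n$ be the element of $\ell+\T_p$ that minimizes $k^{-1}\sum_jw_jr_n(s_j)^2=\int\bar w\bar r_n^2$. By $(W_1)$ and Lemma~\ref{trial},
\[
\int\bar w\bar r_n^2\le\int\bar w\bar\rho_n^2=O(1),
\]
and so Lemma~\ref{compact} applies to $r_n-\rho_n$. Every subsequence therefore has a further subsequence along which $\bar r_n$ converges pointwise to a function $r$, and $r\in\mathcal A$ by Fatou's lemma.

Along this subsequence, $\sqrt{\bar w}\,\bar r_n$ is bounded in $L^2$ and converges almost everywhere, so it converges weakly to $\sqrt Wr$. For $h\in\mathcal S_0$, Lemma~\ref{trial} and dominated convergence give $\sqrt{\bar w}\,\bar h_n\to\sqrt Wh$ in $L^2$. Likewise $\sqrt{\bar w}\,\bar\rho_n\to\sqrt W\rho$. The normal equations $\int\bar w\bar r_n\bar h_n=0$ now imply (\ref{orth}). Thus $r=r_W$, and the whole sequence converges. By the normal equations and (\ref{pyth}),
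\[
\int\bar w\bar r_n^2=\int\bar w\bar r_n\bar\rho_n\to\int Wr_W\rho=\int Wr_W^2 .
\]
The limit is positive, because $r_W$ is analytic on $(0,\infty)$ and unbounded at zero. This proves that $\int G\rho=1$, that the design has full rank, and that $\sqrt{\bar w}\,\bar r_n\to\sqrt Wr_W$ strongly in $L^2$.

The partial regression formula reads $c_j=w_jr_n(s_j)/\sum_iw_ir_n(s_i)^2$, that is, $G_n=\bar w\bar r_n/\int\bar w\bar r_n^2$. As $\sqrt{\bar w}/(1+t)$ is bounded and converges almost everywhere, $G_n\to G$ in $L^2_-$.

{\it Convergence of the kernels.} Since $H_j=\int_0^{t_j}G_n$, we have $K_n\to K$ pointwise. For $t\le1$,
\begin{equation}\label{small}
|K_n(t)|\le\frac1t\int_0^{2t}|G_n| .
\end{equation}
For larger $t$, fix $J\le N$, and let $u$ be the $n$-periodic sequence with $u_i=\mathbf 1\{|i|\le J\}$ for $|i|\le n/2$. If $1\le j\le N$ and $|i|<|j-J|$, then $u_{j+i}=u_j$. Hence $|u_j-(\Lambda u)_j|\le C(1+|t_j-t_J|)^{-3}$, and (\ref{kill}) gives
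\[
|H_J|\le C\sum_j|c_j|(1+|t_j-t_J|)^{-3}.
\]
Using $1+y\le(1+t)(1+|t-y|)$, we obtain for $t\ge1$
\begin{equation}\label{large}
|K_n(t)|\le C\int_0^\infty\frac{|G_n(y)|}{1+y}\,\frac{dy}{(1+|t-y|)^2}.
\end{equation}
The right side of (\ref{small}) converges in $L^2(0,1)$ by Hardy's inequality. The right side of (\ref{large}) converges in $L^2(1,\infty)$ by Young's convolution inequality. The generalized dominated convergence theorem gives $K_n\to K$ in $L^2$.
\end{proof}

In particular, every vector $u$ satisfies
\begin{equation}\label{dual}
\Big|\sum_{j=1}^Nc_ju_j\Big|\le\int|G_n\bar u|\le C\|\bar u\|_+ .
\end{equation}

\subsection{The bias}

Let $N_1=\lfloor nb_1\rfloor$. We extend a vector $(u_j)_{1\le j\le N_1}$ to an even $n$-periodic sequence by setting $u_0=0$, and $u_j=0$ for $N_1<j\le n/2$.

\begin{lem}\label{jackson}
Fix $\beta\ge0$ and an integer $m\ge1$. Suppose that $|u_{\lceil k\rceil}|\le1$ and $|\Delta^lu_j|\le t_j^\beta j^{-l}$ for $1\le l\le m$ and $1\le j\le N_1-l$. Then
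\[
|u_j-(\Lambda u)_j|\le C\big(1+\log^+(1/t_j)\big)(1+t_j)^{\beta-m},\qquad1\le j\le N .
\]
\end{lem}

\begin{proof}
Summing first differences gives $|u_j|\le C(1+|\log t_j|)(1+t_j)^\beta$ for $1\le j\le N_1$. Consequently
\begin{equation}\label{Sigma}
\Sigma(u):=\frac1k\sum_{i\in\mathbb Z}|u_i|(1+|i|/k)^{-\beta-3}\le C,
\end{equation}
and the terms with $|i|>n/2$ contribute $O(\lambda^{-2}\log\lambda)$. For every $M$,
\begin{equation}\label{local}
|(\Lambda u)_j|\le C_M\Sigma(u)\qquad\text{if }0<t_j\le M .
\end{equation}
This settles the case $t_j\le1$.

Let $t_j>1$, and put $Y(i)=\sum_{l<m}\binom il\Delta^lu_j$. Since $\Lambda$ preserves polynomials,
\[
(\Lambda u)_j-u_j=\frac1k\sum_i\Phi(i/k)\big(u_{j+i}-Y(i)\big).
\]
Fix $\epsilon\in(0,1/2)$ with $(1+\epsilon)b<b_1$. For $|i|\le\epsilon j$, the remainder in Newton's formula satisfies
\[
|u_{j+i}-Y(i)|\le C|i|^mt_j^\beta j^{-m}=C|i/k|^mt_j^{\beta-m}.
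\]
These terms contribute $O(t_j^{\beta-m})$. For $|i|>\epsilon j$ we have $|i|/k>\epsilon t_j$, $|j+i|\le C|i|$ and $|Y(i)|\le Ct_j^{\beta+1}(1+|i|/k)^m$. By (\ref{Sigma}) and the rapid decrease of $\Phi$, these terms contribute $O(t_j^{-M})$ for every $M$.
\end{proof}

\begin{lem}\label{centre}
$\sqrt k\sum_jc_je_j\to0$, uniformly over all $F$ satisfying (\ref{D}).
\end{lem}

\begin{proof}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $u_j=e_j\chi(j/k^2)$ for $1\le j\le N_1$. By (\ref{e}), $|u_j|\le Ck^{-2}$, and $u/C$ satisfies the assumptions of Lemma~\ref{jackson} with $\beta=0$ and $m=2$. Hence
\[
|u_j-(\Lambda u)_j|\le C\min(k^{-2},t_j^{-2}),\qquad 1\le j\le N .
\]
Also $|e_j-u_j|\le Cj^{-1}\mathbf 1\{t_j\le2k\}$. Together these give $\sqrt k\,|e_j-(\Lambda u)_j|\le C\Gamma_n(t_j)$, where
\[
\Gamma_n(t)=\sqrt k\,\min\big(1,(kt)^{-1},t^{-2}\big).
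\]
As $\Gamma_n$ is nonincreasing, (\ref{kill}) yields $\sqrt k\,|\sum_jc_je_j|\le C\int|G_n|\Gamma_n$.

Splitting the integral at $1/k$ and $k$ shows that $\|\Gamma_n\|_+=O(1)$. Since $\Gamma_n\to0$ pointwise, $(1+t)\Gamma_n\to0$ weakly in $L^2$. On the other hand, $|G_n|/(1+t)$ converges strongly in $L^2$. Therefore $\int|G_n|\Gamma_n\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
By (\ref{normal}), $\sum_jc_j\varphi(\ell_j)=\alpha+B_n$ and $H_N=0$. Thus
\begin{equation}\label{decomp}
\widehat\alpha_n-\alpha-B_n=T(c)-ET(c)+\sum_jc_je_j .
\end{equation}
Condition (\ref{flat}) holds by Lemma~\ref{reg} and (\ref{gprime}). So (\ref{clt}) follows from Lemmas~\ref{normality}, \ref{kernel} and \ref{centre}.

For (i), let $u_j=g(s_j)-g(s_{\lceil k\rceil})$, $1\le j\le N_1$. By (\ref{kill}) and (\ref{dual}),
\begin{equation}\label{Bn}
|B_n|\le C\|\overline{u-\Lambda u}\|_+ .
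\end{equation}
By (\ref{D}) and (\ref{gprime}), $|g'(s)|\le C/s$, and $g'$ is locally Lipschitz with $|g''(s)|\le C/s^2$ almost everywhere. Lemma~\ref{jackson}, with $\beta=0$ and $m=2$, bounds $|\overline{u-\Lambda u}|$ by $C(1+\log^+(1/t))(1+t)^{-2}$, which belongs to $L^2_+$. By (\ref{flat}), $u_{\lceil kt\rceil}\to0$ for every $t>0$. Dominated convergence in (\ref{Sigma}) gives $\Sigma(u)\to0$, so $\overline{u-\Lambda u}\to0$ pointwise by (\ref{local}). Dominated convergence in (\ref{Bn}) now gives $B_n\to0$.

For (ii), apply (\ref{dual}) to the vector $(g(s_j)-P(s_j))$ with $P\in\T_p$, and note that $\int_0^{t_N}(1+t)^2dt\le Cp^3$.

For (iii), we may use the same $b_1$ in the assumption and in Lemma~\ref{reg}. The vector $u$ from (i) satisfies
\[
|\Delta^lu_j|\le Cn^{-l}s_j^{\beta-l}=C\lambda^{-\beta}t_j^\beta j^{-l},\qquad 1\le l\le m.
\]
So Lemma~\ref{jackson} applies to $\lambda^\beta u/C$. Its bound belongs to $L^2_+$ because $m-\beta>3/2$, and (\ref{Bn}) gives $B_n=O(\lambda^{-\beta})$.
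\end{proof}

\section{Proofs of Theorems \ref{weights} and \ref{minimax}}

\begin{proof}[\bf Proof of Theorem \ref{weights}]
{\it The lower bound.} Let $h\in\mathcal S_0$ and $h(0)=1$. By Fubini's theorem and Lemma~\ref{kernel}, $\int_0^\infty Kh=\int_0^\infty G\rho=1$. Such functions $h$ approximate $\sin t/t$ in $L^2$, as one sees by letting $\widehat h\to\pi\mathbf 1_{(-1,1)}$. Hence
\[
\int_0^\infty K(t)\frac{\sin t}t\,dt=1 .
\]
Since $\|\sin t/t\|^2=\pi/2$, we get $v(W)\ge2/\pi$. Equality holds exactly when $K(t)=2\sin t/(\pi t)$, that is, when $G(t)=(2/\pi)\cos t$ almost everywhere.

{\it The weight $W^*$.} Put $r^*(t)=\cos t/W^*(t)$. From (\ref{wstar}) and the identity $\log t=\int_0^\infty\big(y/(1+y^2)-y/(t^2+y^2)\big)dy$, we obtain
\[
r^*(t)+\log t=\int_0^\infty\left(\frac{y(\cos t-\cosh y)}{(t^2+y^2)\cosh y}+\frac y{1+y^2}\right)dy .
\]
The integrand is an even entire function of $t$. Comparison of power series gives $|\cos t-\cosh y|\le|t^2+y^2|\cosh(\max(|t|,y))$, so the integrand is $O((1+y)e^{|t|})$. For $y>2|t|+2$ it is also $O(e^{|t|-y}+(1+|t|^2)y^{-3})$. The integral is therefore entire and $O((1+|t|)^2e^{|t|})$.

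As $\int W^*(r^*)^2=\int\cos^2t/W^*<\infty$, we have $r^*\in\mathcal A$. For $h\in\mathcal S_0$, $\int_0^\infty W^*r^*h=\widehat h(1)/2=0$. So $r_{W^*}=r^*$ by Lemma~\ref{kernel}. Furthermore,
\[
\int_0^\infty\frac{\cos^2t}{W^*(t)}\,dt=\int_0^\infty\frac y{\cosh y}\,\frac{\pi(1+e^{-2y})}{4y}\,dy=\frac\pi2 .
\]
Thus $G(t)=(2/\pi)\cos t$ and $v(W^*)=2/\pi$.

Conversely, let $v(W)=2/\pi$. Then $Wr_W$ is a positive multiple of $\cos t$ almost everywhere. The continuous function $r_W$ therefore changes sign at each positive zero of the cosine. So $r_W-r^*$ is an even entire function of type at most $1$ which is square integrable and vanishes on $\pi(\mathbb Z+1/2)$. By the sampling theorem it vanishes identically. Hence $W$ is a constant multiple of $W^*$.

{\it The weight $W=1$.} The function $r(t)=\int_1^\infty\xi^{-1}\cos(\xi t)\,d\xi$ is given by (\ref{rho}) with the cosine in place of $h$, so $r(t)+\log t$ is even and entire of type $1$. Plancherel's theorem gives $\|r\|^2=\pi/2$ and (\ref{orth}). Thus $r=r_W$, and
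\[
K(t)=\frac2\pi\int_1^\infty\frac{\sin\xi t}{t\xi^2}\,d\xi=\frac2\pi\int_0^\infty\min(1,1/\xi)\cos(\xi t)\,d\xi .
\]
It follows that $v(W)=(2/\pi)\int_0^\infty\min(1,\xi^{-2})\,d\xi=4/\pi$.

{\it The weight $W(t)=t$.} Let $J_0$ and $J_1$ be the Bessel functions, and put $r(t)=\int_1^\infty\xi^{-1}J_0(\xi t)\,d\xi$. Again $r(t)+\log t$ is even and entire of type $1$. On $\mathbb R^2$, $r(|x|)$ is the unitary Fourier transform of $|\xi|^{-2}\mathbf 1\{|\xi|>1\}$. For $h\in\mathcal S_0$, the transform of $h(|x|)$ is supported in the unit disc, by the Paley--Wiener theorem in the plane. Plancherel's theorem gives (\ref{orth}) and $\int_0^\infty tr^2dt=1/2$. Hence $r=r_W$ and $K(t)=2\int_1^\infty\xi^{-2}J_1(\xi t)\,d\xi$.

For $0<x<y$, the Weber--Schafheitlin formula (Watson, 1944, \S13.4) gives
\[
\int_0^\infty J_1(xt)J_1(yt)\,dt=\frac2{\pi x}\big(\mathbf K(x/y)-\mathbf E(x/y)\big),
\]
where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals as functions of the modulus. By the asymptotic expansion of $J_1$, the integrals over $(0,M)$ are bounded by $Cx^{-1}(1+|\log(1-x/y)|)$ uniformly in $M$. We may therefore interchange the integrations in $\int K^2$. Using $\int_0^1\mathbf K=2\mathcal G$ and $\int_0^1\mathbf E=\mathcal G+1/2$, we find
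\[
v(W)=\frac{16}\pi\int_1^\infty\frac{dx}{x^4}\int_0^1(\mathbf K-\mathbf E)=\frac{8(2\mathcal G-1)}{3\pi}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{minimax}]
{\it The risk of $\widehat\alpha_n^*$.} Take any sequence $F_n\in\mathcal F_n$. In case (a), $B_n=0$ and (\ref{flat}) holds by definition.

In case (b), Theorem~\ref{main}(ii), whose proof uses only (\ref{dual}), gives
\[
\sqrt k\,|B_n|\le Cp\exp\big(-\tfrac12\sqrt{\log n}\big)\to0 .
\]
To check (\ref{flat}), let $P_m\in\T_m$ be best uniform approximations to $g$ on $(0,b]$. Markov's inequality in the variable $\sin^2\pi s$ gives $|P_{m+1}'-P_m'|\le C(m+1)^2\exp(-\tau m^\gamma)$ on $[0,b]$. Summing over $m$ shows that $g'$ is bounded on $(0,b]$, uniformly over the class.

In both cases, (\ref{decomp}), Lemmas~\ref{normality}, \ref{kernel} and \ref{centre}, and Theorem~\ref{weights} now yield $kE_{F_n}(\widehat\alpha_n^*/\alpha-1)^2\to2/\pi$. Since $2/(\pi k)=4p/(n\sin\pi b)$, it remains to bound the minimax risk from below.

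{\it A one-parameter family.} In case (b), fix $\epsilon\in(0,1)$ and replace $p$ by $\lfloor(1-\epsilon)p\rfloor$ in the rest of the proof, changing $\lambda$ and $k$ accordingly. Fix $\alpha_1\in(\alpha_0,D)$ and $h\in\mathcal S_0$ with $h(0)=1$, and take $\rho_n$ from Lemma~\ref{trial}. Let $\zeta$ be smooth, equal to $1$ on $[0,b]$ and to $0$ on $[b_2,1]$. With $s=e^{-x}$, define
\[
\eta(x)=\zeta(s)\rho_n(s),\qquad\varphi_u(x)=\alpha_1x+u\eta(x),\qquad|u|\le u_n,
\]
where $u_n\to0$ will be chosen below. For $s\le b_2$, up to errors that are $O(p^{-M})$ for every $M$,
\[
\eta(x)=\rho(\lambda\psi(s)),\qquad\eta'(x)=h(\lambda\psi(s))\frac{s\psi'(s)}{\psi(s)},
\]
and the second formula may be differentiated once more. Hence $\eta'$ and $\eta''$ are bounded uniformly in $n$, and
\begin{equation}\label{eta}
\lambda\int_0^\infty(\eta')^2e^{-x}dx\to\|h\|^2,\qquad\lambda\int_0^\infty\eta^2e^{-x}dx=O(1).
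\end{equation}
Also, $\eta$ vanishes near $x=0$. So $\varphi_u$ is an increasing bijection of $(0,\infty)$ satisfying (\ref{D}). The corresponding distribution $F_u$ belongs to $\mathcal D$ and has tail index $\alpha_1+u$. On $(0,b]$ its slowly varying function satisfies $\log L_u=u(\rho_n-\ell)\in\T_p$.

In case (a), we have $|sL_u'(s)/L_u(s)|=|u||\eta'(x)-1|\le C|u|$, and we take $u_n=\varepsilon_n/C$.

In case (b), we take $u_n=k^{-1/2}\log n$. Then $\delta_m(L_u)=0$ for $m\ge p$. Since $\rho(t)=\log^+(1/t)+O(1)$ and $\psi(s)\asymp s$, we have $|\rho_n-\ell|\le C\log p$ on $(0,b]$. For $m<p$, therefore,
\[
\delta_m(L_u)\le n^{-1/2+o(1)}\le A\exp(-\tau p^\gamma)\le A\exp(-\tau m^\gamma),
\]
because $\tau p^\gamma\sim\frac12(1-\epsilon)^\gamma\log n$.

In both cases $F_u\in\mathcal F_n$ for $|u|\le u_n$, and $ku_n^2\to\infty$.

{\it The information bound.} Under $F_u$, the logarithm of an observation has density $e^{-x}/\varphi_u'(x)$ at the point $y=\varphi_u(x)$. This density is positive and smooth in $(u,y)$ for $y>0$. For fixed $y$ we have $\partial x/\partial u=-\eta/\varphi_u'$, so the score is
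\[
\frac{\eta-\eta'}{\varphi_u'}+\frac{u\eta\eta''}{(\varphi_u')^2}=-e^x\Big(\frac{\eta e^{-x}}{\varphi_u'}\Big)' .
\]
It has mean zero. Integration by parts gives
\[
\int_0^\infty(\eta-\eta')^2e^{-x}dx=\int_0^\infty(\eta')^2e^{-x}dx .
\]
As $\varphi_u'\to\alpha_1$ uniformly, (\ref{eta}) shows that the Fisher information of one observation satisfies $I(u)\sim\|h\|^2/(\alpha_1^2\lambda)$, uniformly in $|u|\le u_n$.

The prior density $u_n^{-1}\cos^2(\pi u/(2u_n))$ on $[-u_n,u_n]$ has information $\pi^2/u_n^2$. For this prior, the van Trees inequality (Gill and Levit, 1995) implies that every estimator satisfies
\[
\sup_{|u|\le u_n}E_{F_u}(\widetilde\alpha_n-\alpha_1-u)^2\ge\frac1{n\sup_{|u|\le u_n}I(u)+\pi^2/u_n^2}\sim\frac{\alpha_1^2}{k\|h\|^2}.
\]
The minimax relative risk is thus at least $(1+o(1))/(k\|h\|^2)$. Let $h\to\sin t/t$ in $L^2$, so that $\|h\|^2\to\pi/2$, and in case (b) let $\epsilon\to0$. This gives the required lower bound.
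\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item AL-Najafi, A., Viharos, L., 2020. Regression estimators for the tail index. arXiv:2002.12634.
\item AL-Najafi, A., Stach\'o, L. L., Viharos, L., 2021. Regression estimators for the tail index. {\it Acta Sci. Math. (Szeged)} 87, 649--678.
\item Bobkov, S., Ledoux, M., 1997. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. {\it Probab. Theory Related Fields} 107, 383--400.
\item Borwein, P., Erd\'elyi, T., 1995. {\it Polynomials and Polynomial Inequalities.} Springer.
\item Boucheron, S., Thomas, M., 2015. Tail index estimation, concentration and adaptivity. {\it Electron. J. Stat.} 9, 2751--2792.
\item Carneiro, E., Vaaler, J. D., 2010. Some extremal functions in Fourier analysis, III. {\it Constr. Approx.} 31, 259--288.
\item Cs\"org\H o, S., Deheuvels, P., Mason, D., 1985. Kernel estimates of the tail index of a distribution. {\it Ann. Statist.} 13, 1050--1077.
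\item Cs\"org\H o, S., Viharos, L., 1997. Asymptotic normality of least-squares estimators of tail indices. {\it Bernoulli} 3, 351--370.
\item Dette, H., Pepelyshev, A., Zhigljavsky, A., 2016. Optimal designs in regression with correlated errors. {\it Ann. Statist.} 44, 113--152.
\item Drees, H., 2001. Minimax risk bounds in extreme value theory. {\it Ann. Statist.} 29, 266--294.
\item Gill, R. D., Levit, B. Y., 1995. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} 1, 59--79.
\item Golubev, G. K., Levit, B. Y., 1996. Asymptotically efficient estimation for analytic distributions. {\it Math. Methods Statist.} 5, 357--368.
\item Hall, P., Welsh, A. H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. {\it Ann. Statist.} 12, 1079--1084.
\item Hill, B. M., 1975. A simple general approach to inference about the tail of a distribution. {\it Ann. Statist.} 3, 1163--1174.
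\item Holan, S. H., McElroy, T. S., 2010. Tail exponent estimation via broadband log density-quantile regression. {\it J. Statist. Plann. Inference} 140, 3693--3708.
\item Hurvich, C. M., Brodsky, J., 2001. Broadband semiparametric estimation of the memory parameter of a long-memory time series using fractional exponential models. {\it J. Time Ser. Anal.} 22, 221--249.
\item Iouditsky, A., Moulines, E., Soulier, P., 2001. Adaptive estimation of the fractional differencing coefficient. {\it Bernoulli} 7, 699--731.
\item Moulines, E., Soulier, P., 1999. Broadband log-periodogram regression of time series with long-range dependence. {\it Ann. Statist.} 27, 1415--1439.
\item Viharos, L., 1999. Weighted least-squares estimators of tail indices. {\it Probab. Math. Statist.} 19, 249--265.
\item Watson, G. N., 1944. {\it A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.
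\end{list}

\end{document}
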